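\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\alph{enumi}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hn}[2]{\lVert#1\rVert_{\calC^{#2}}}
\newcommand{\wick}[1]{{:}#1{:}}
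\DeclareMathOperator{\ran}{ran}

\begin{document}

\title[Observability for the $P(\Phi)_2$ semigroup]{Final state observability and null-controllability from sets of positive measure for the $P(\Phi)_2$ semigroup on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the transition semigroup of the stochastic quantisation equation on the two-dimensional torus, for a polynomial nonlinearity of odd degree $p\geq3$ with positive leading coefficient. This is a bi-continuous semigroup on the bounded continuous functions over an infinite-dimensional space of distributions. We prove that it satisfies a final state observability estimate, in arbitrarily short time, from every Borel set of positive $P(\Phi)_2$ measure, and in particular from every ball. The main step is a Lebeau--Robbiano spectral inequality in infinitely many variables with constant $\exp(C\lambda^{(p+1)/(2p)}\log\lambda)$, in which the power of $\lambda$ is optimal. As a consequence, the Kolmogorov equation is exactly null-controllable from every such set with bounded controls.
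\end{abstract}
\maketitle

\section{Introduction}

Let $E$ be a separable Banach space, $(X^x_t)_{t\geq0}$ a Markov process in $E$ starting at $x$, and $S_tf(x):=\EE f(X^x_t)$ its transition semigroup on the space $C_b(E)$ of bounded continuous functions. A \emph{final state observability estimate} from $\Omega\subseteq E$ in time $T>0$ is an inequality
\begin{equation}\label{eq:obs-intro}
\norm{S_Tf}_\infty\leq C_{\mathrm{obs}}\int_0^T\sup_{x\in\Omega}|S_tf(x)|\dd t\qquad(f\in C_b(E)).
\end{equation}
It says that the statistics of the process started anywhere are determined, in a Lipschitz stable way, by its statistics when started in $\Omega$.

Transition semigroups are rarely strongly continuous on $C_b(E)$, but they are typically bi-continuous in the sense of K\"uhnemund \cite{Ku}. Kruse and Seifert \cite{KS} carried the Lebeau--Robbiano strategy \cite{LR,BGST} over to this class. They proved \eqref{eq:obs-intro} from thick sets for the Gau{\ss}--Weierstra{\ss} and Ornstein--Uhlenbeck semigroups with $E=\R^d$. Their framework also contains the transition semigroups of stochastic partial differential equations, for which $\dim E=\infty$. What is missing there is the uncertainty principle on which the strategy rests. The usual versions, for measurable subsets of bounded domains \cite{AEWZ}, for thick sets \cite{Ko,EV} and for confining potentials \cite{Mar,AS}, have constants depending on the dimension.

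In this paper we prove such a principle for the stochastic quantisation equation
\begin{equation}\label{eq:SQ}
\mathrm{d}X=\bigl(\Delta X-X-\wick{q(X)}\bigr)\dd t+\mathrm{d}W\quad\text{on }\T^2.\tag{SQ}
\end{equation}
Here $\partial_tW$ is space-time white noise, the colons denote Wick ordering, and $q$ is a real polynomial of odd degree $p\geq 3$ with positive leading coefficient. The case $p=3$ includes the renormalised stochastic Allen--Cahn equation. The state space $E$ is a Besov space of negative order and the invariant measure $\nu$ is the $P(\Phi)_2$ measure. Write $S_t=\e^{-tA}$ on $L_2(\nu)$.

Our main result, Theorem \ref{thm:main}, applies to every Borel set $\Omega$ with $\nu(\Omega)>0$. First, it gives the spectral inequality
\[
\norm{g}_{L_2(\nu)}\leq\exp\bigl(C\lambda^{\frac{p+1}{2p}}\log\lambda\bigr)\int_\Omega|g|\dd\nu\qquad(\lambda\geq2,\ g\in\ran\mathbf 1_{[0,\lambda]}(A)).
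\]
Second, for every $\kappa'>\frac{p+1}{p-1}$ it gives the following stronger form of \eqref{eq:obs-intro}:
\[
\norm{S_Tf}_\infty\leq\exp(CT^{-\kappa'})\int_0^T\!\!\int_\Omega|S_tf|\dd\nu\dd t\qquad(0<T\leq1,\ f\in C_b(E)).
\]
Positive measure is plainly necessary for these two inequalities, and we show that the exponents $\frac{p+1}{2p}$ and $\frac{p+1}{p-1}$ cannot be lowered in general. The set $\Omega$ may be an arbitrarily small ball, or even compact and hence nowhere dense. This is an effect of the nonlinearity, since for $q=0$ the estimate \eqref{eq:obs-intro} fails even for a half-space. We deduce that the Kolmogorov equation is exactly null-controllable from $\Omega$, and that a source in $\Omega$ can steer every solution of the Fokker--Planck equation to $\nu$ in any given time.

We know of no earlier estimate of this kind for the transition semigroup of a nonlinear stochastic partial differential equation. The closest result is finite-dimensional. Martin \cite{Mar} obtained the same dependence on $\lambda$ for $-\Delta+|x|^{2p}$ on $\R^d$ and sets of positive measure, with a constant depending on $d$; see also \cite{AS}. For \eqref{eq:SQ}, the strong Feller property \cite{TW} and gradient estimates \cite{KT} are known, but these do not give unique continuation. Observability inequalities are also used in the ergodic theory of stochastic equations \cite{LX,LXZ}. There the observed object is a solution of a linear or linearised equation in the physical variables, whereas here it is a function on the state space.

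The proof has two parts. The first is an abstract criterion, which propagates smallness along the ellipses $x\cos\theta+x'\sin\theta$ through two Gaussian samples. This is the Maurey--Pisier rotation \cite{Pi}, and it serves the same purpose as the dimension-free Remez inequalities of \cite{CW,NSV}. The second part shows that $S_tf$ is holomorphic along such ellipses, with a quantitative bound. For this we give a complex version of coupling by change of measure \cite{ATW}. The obvious coupling is unavailable, because the difference of the Wick-ordered drifts is not square integrable. We let the difference of the two solutions absorb the high frequencies of this term and put only the low frequencies into the Girsanov density.

Section \ref{sec:prelim} fixes the setting. The criterion is proved in Section \ref{sec:abstract} and verified for \eqref{eq:SQ} in Section \ref{sec:phi}. Section \ref{sec:control} treats null-controllability.

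\section{Transition Semigroups}\label{sec:prelim}

\subsection{The General Setting}\label{subsec:general}
Let $E$ be a real separable Banach space and $(X^x_t)$ a time-homogeneous Markov family in $E$ with continuous paths. We define $S_tf$ as above for bounded Borel functions $f$, and $\norm{f}_\infty$ denotes the supremum over all points of $E$. We assume that $S_tC_b(E)\subseteq C_b(E)$ and that all $S_t$ are symmetric with respect to a Borel probability measure $\nu$. Then $S_t=\e^{-tA}$ on $L_2(\nu)$ for a self-adjoint operator $A\geq0$. We set $P_\lambda:=\mathbf 1_{[0,\lambda]}(A)$. The letters $C,c$ denote positive constants that may change from line to line.

\subsection{The Stochastic Quantisation Equation}
Let $\T^2=(\R/\mathbb Z)^2$ and $\Lambda:=1-\Delta$. We write $|\cdot|_r$ for the norm of $L_r(\T^2)$ and $\langle\cdot,\cdot\rangle$ for the \emph{bilinear} pairing on $\T^2$. Let $\calC^a$ be the closure of the smooth functions in $B^a_{\infty,\infty}(\T^2)$. We use the standard embedding, duality and product theorems for Besov spaces \cite{BCD}, \cite[Appendix A]{TW}. In particular, multiplication is continuous from $B^b_{r,\infty}\times\calC^{-a}$ to $B^{-a}_{r,\infty}$ if $0<a<b$. For $0<s\leq1$, $a\in\R$ and $0<b<2$ we have
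\begin{equation}\label{eq:heat}
\begin{gathered}
\hn{\e^{-s\Lambda}y}{a+b}\leq Cs^{-b/2}\hn{y}{a},\qquad |\e^{-s\Lambda}y|_\infty\leq Cs^{-b/2}\hn{y}{-b},\\
\hn{(1-\e^{-s\Lambda})y}{a-b}\leq Cs^{b/2}\hn{y}{a}.
\end{gathered}
\end{equation}

Let $q$ be as in the introduction, $\alpha:=1/(20p)$ and $E:=\calC^{-\alpha}$. Let $W$ be a cylindrical Wiener process on $L_2(\T^2)$ and $Z_s:=\int_0^s\e^{-(s-r)\Lambda}\dd W_r$. We recall the solution theory of Da Prato and Debussche \cite{DD} in the form given by Tsatsoulis and Weber \cite{TW}.

Let $\Pi_n$ be the Fourier cut-off at frequency $n$ and $\mu:=\mathcal N(0,(2\Lambda)^{-1})$. Let $c_n$ be the pointwise variance of $\Pi_nx$ under $\mu$, and let $H_k(\cdot,c_n)$ be the Hermite polynomials with variance $c_n$. The Wick powers are $Z^{:k:}:=\lim_nH_k(\Pi_nZ,c_n)$. For all $\varepsilon,T>0$ the limit exists in every moment of the norm $\sup_{0<s\leq T}s^\varepsilon\hn{\cdot}{-\varepsilon}$, and it is continuous for $s>0$ \cite[Propositions 2.2, 2.3]{TW}. For a polynomial $Q$ and $y\in\calC^\alpha$ we set
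\[
Q_s[y]:=\sum_{k\geq0}\frac{1}{k!}Q^{(k)}(y)Z^{:k:}_s,
\]
which is the meaning of $\wick{Q(Z_s+y)}$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
Q_s[y+\rho]=\sum_{j\geq0}\frac{1}{j!}Q^{(j)}_s[y]\,\rho^j .
\end{equation}

Let $\calY$ be the space of $Y\in C((0,T];\calC^\alpha)$ with $\sup_ss^{2\alpha}\hn{Y_s}{\alpha}<\infty$. Almost surely, for all $x\in E$ and $T>0$ the problem
\[
(\partial_s+\Lambda)Y_s=-q_s[Y_s],\qquad Y_0=x,
\]
has a unique mild solution in $\calY$. The solution of \eqref{eq:SQ} is $X^x:=Z+Y$. It is a Markov family, continuous in $(t,x)$ \cite[Sections 3, 4]{TW}. The product theorem shows that for every $\varepsilon>0$, almost surely,
\begin{equation}\label{eq:rough}
\sup_{0<s\leq T}s^{2\alpha(p-j)}\hn{q^{(j)}_s[Y_s]}{-\varepsilon}<\infty\qquad(0\leq j\leq p).
\end{equation}
By \eqref{eq:heat}, $Y_s-\e^{-s\Lambda}x$ is therefore continuous from $[0,T]$ to $\calC^{3/2}$ and vanishes at $s=0$. Since $(t,x)\mapsto X_t^x$ is uniformly continuous on compact sets and maps them to compact sets, dominated convergence shows that $(S_t)_{t\geq0}$ is locally bi-continuous on $C_b(E)$ for the compact-open topology.

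The $P(\Phi)_2$ measure is
\[
\nu(\mathrm{d}x)=\mathrm{const}\cdot\exp\bigl(-2\langle\wick{Q(x)},1\rangle\bigr)\mu(\mathrm{d}x),\qquad Q'=q .
\]
Its density is positive and belongs to $L_2(\mu)$ by Nelson's estimate \cite[Chapter V]{Si}. In particular, $\nu$ charges every non-empty open subset of $E$. By \cite[Section 3]{RZZ}, the semigroup is $\nu$-symmetric, and the form of $A$ is the closure of $\frac12\int|\nabla f|_2^2\dd\nu$ on smooth cylinder functions. Thus we are in the setting of Subsection \ref{subsec:general}.

\begin{remark}[Shifts of the noise]\label{rem:shift}
Let $h$ be progressively measurable with $\sup_{0<s\leq T}s^{1/8}|h_s|_\infty<\infty$ almost surely. Suppose that $W^h:=W+\int_0^\cdot h_s\dd s$ is a cylindrical Wiener process under an equivalent probability measure. By \eqref{eq:heat}, $I_s:=\int_0^s\e^{-(s-r)\Lambda}h_r\dd r$ is continuous in $\calC^{3/2}$, so $\Pi_nI\to I$ uniformly in $H^{5/4}\subseteq\calC^\alpha$. Pass to the limit in the identity $H_k(z+y,c_n)=\sum_j\binom kjH_j(z,c_n)y^{k-j}$. This shows that replacing $W$ by $W^h$ turns $Z$ into $Z+I$ and $Q_s[y]$ into $Q_s[y+I_s]$. Consequently it turns $X^x$ into $Z+Y^h$ and $Q_s[Y_s]$ into $Q_s[Y_s^h]$, where $Y^h$ is the unique mild solution in $\calY$ of
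\begin{equation}\label{eq:Yh}
(\partial_s+\Lambda)Y^h_s=-q_s[Y^h_s]+h_s,\qquad Y_0^h=x .
\end{equation}
Again $Y^h_s-\e^{-s\Lambda}x$ is continuous in $\calC^{3/2}$ and vanishes at $s=0$.
\end{remark}

\section{Final State Observability Estimates for Transition Semigroups}\label{sec:abstract}

In this section we work in the general setting of Subsection \ref{subsec:general}. We need the following case of the abstract Lebeau--Robbiano theorem. Its dissipation hypothesis, $\norm{(I-P_\lambda)S_t}\leq\e^{-\lambda t}$ on $L_2(\nu)$, holds by the spectral theorem.

\begin{theorem}[{\cite[Theorem A.1]{BGST}; see also \cite[Theorem 3.1, Remark 3.2]{KS}}]\label{thm:LR}
Let $\Omega\subseteq E$ be Borel, $\gamma\in(0,1)$ and $d>0$. Suppose that $\norm{g}_{L_2(\nu)}\leq\e^{d\lambda^\gamma}\int_\Omega|g|\dd\nu$ for all $\lambda\geq2$ and $g\in\ran P_\lambda$. Then there is $C=C(d,\gamma)$ such that
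\[
\norm{S_Tf}_{L_2(\nu)}\leq\exp\bigl(CT^{-\frac{\gamma}{1-\gamma}}\bigr)\int_0^T\!\!\int_\Omega|S_tf|\dd\nu\dd t\qquad(0<T\leq1,\ f\in L_2(\nu)).
\]
\end{theorem}

We derive the hypothesis of this theorem from three properties of the process, none of which involves $\Omega$. Let $\D:=\{\theta\in\mathbb C\mid|\theta|<8\}$.

\begin{assumption}\label{ass}
There are $\kappa,\delta>0$, $c_*\geq1$ and an upper semi-continuous function $V\colon E\to[0,\infty)$ such that the following hold, where $K_t:=\{V<t^{-1-\kappa}\}$.
\begin{itemize}
\item[(G)] There is a centred Gaussian measure $\mu$ on $E$ with $\nu\ll\mu$ and $\mathrm{d}\nu/\mathrm{d}\mu\in L_2(\mu)$.
\item[(R)] For all $x\in E$ and $t\in(0,1]$,
\[
\EE\exp\Bigl(\delta\int_{t/2}^tV(X_s^x)\dd s\Bigr)\leq\exp(c_*t^{-\kappa}).
\]
\item[(H)] For all $t\in(0,1]$, $x,x'\in K_t$ and bounded Borel $f$, the function
\[
(-8,8)\ni\theta\mapsto S_tf(x\cos\theta+x'\sin\theta)
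\]
has a holomorphic extension to $\D$ bounded by $\exp(c_*t^{-\kappa})\norm{f}_{L_2(\nu)}$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:abstract}
Let Assumption \ref{ass} hold, and let $\varrho\in(0,1]$ and $\kappa'>\kappa$. Then there is $C$ such that every Borel set $\Omega$ with $\nu(\Omega)\geq\varrho$ satisfies
\begin{equation}\label{eq:UP}
\norm{g}_{L_2(\nu)}\leq\exp\bigl(C\lambda^{\frac{\kappa}{1+\kappa}}\log\lambda\bigr)\int_\Omega|g|\dd\nu\qquad(\lambda\geq2,\ g\in\ran P_\lambda)\tag{UP}
\end{equation}
and
\begin{equation}\label{eq:OBS}
\norm{S_Tf}_\infty\leq\exp(CT^{-\kappa'})\int_0^T\!\!\int_\Omega|S_tf|\dd\nu\dd t\qquad(0<T\leq1,\ f\in C_b(E)).\tag{OBS}
\end{equation}
\end{theorem}

The proof needs four lemmas. The first is a variant of the passage from Harnack inequalities to ultracontractivity in \cite{RW}.

\begin{lemma}\label{lem:smoothing}
Under Assumption \ref{ass}, $S_t$ maps $L_1(\nu)$ into $C_b(E)$ with norm at most $\exp(Ct^{-\kappa})$ for $t\in(0,1]$.
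\end{lemma}

\begin{proof}
Choose $L\geq1$ with $\delta L/2\geq(1+2^\kappa)c_*$. Let $0<\tau\leq1/L$ and $t:=L\tau$, and let $f$ be bounded and Borel. By (H) at $\theta=0$ and the semigroup property, $|S_rf|\leq\e^{c_*\tau^{-\kappa}}\norm{f}_{L_2(\nu)}$ on $K_\tau$ for all $r\geq\tau$. By (R), the probability that $X^x$ avoids $K_\tau$ during $[t/2,t]$ is at most
\[
\exp\bigl(c_*t^{-\kappa}-\tfrac12\delta t\tau^{-1-\kappa}\bigr)\leq\exp\bigl(-c_*(\tau/2)^{-\kappa}\bigr).
\]
Stop the martingale $S_{2t-s}f(X^x_s)$ at the first time in a finite subset of $[t/2,t]$ at which $X^x_s\in K_\tau$, and at time $t$ if there is none. Let the finite set increase to a dense one. Since $K_\tau$ is open and the paths are continuous, we obtain
\[
\norm{S_{2L\tau}f}_\infty\leq\e^{c_*\tau^{-\kappa}}\norm{f}_{L_2(\nu)}+\e^{-c_*(\tau/2)^{-\kappa}}\norm{S_{L\tau}f}_\infty .
\]
Thus the bounded function $\phi(\tau):=\e^{-c_*\tau^{-\kappa}}\norm{S_{2L\tau}f}_\infty$ satisfies $\phi(\tau)\leq\norm{f}_{L_2(\nu)}+\frac12\phi(\tau/2)$, whence $\phi\leq2\norm{f}_{L_2(\nu)}$. This is the asserted bound with $L_2(\nu)$ in place of $L_1(\nu)$. By symmetry the same bound holds from $L_1(\nu)$ to $L_2(\nu)$, and we compose the two. Monotone convergence removes the boundedness of $f$. Continuity of $S_tf$ follows because $C_b(E)$ is dense in $L_1(\nu)$.
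\end{proof}

\begin{lemma}\label{lem:local}
Under (R), we have $\int Vg^2\dd\nu\leq2\delta^{-1}(\lambda+c_*)\norm{g}_{L_2(\nu)}^2$ for all $g\in\ran P_\lambda$.
\end{lemma}

\begin{proof}
Let $V_n:=\frac\delta2\min\{V,n\}$ and $k\in\mathbb N$. By the Feynman--Kac formula,
\[
\e^{-k(A-V_n)}1(x)=\EE\exp\Bigl(\int_0^kV_n(X_s^x)\dd s\Bigr).
\]
The interval $[0,1/2]$ contributes a factor of at most $\e^{\delta n/4}$. Divide the intervals $[j/2,(j+1)/2]$, $1\leq j<2k$, into two families according to the parity of $j$, and separate the families by the Cauchy--Schwarz inequality. Within each family apply the Markov property at the times $(j-1)/2$, together with (R) for $t=1$. This bounds the expectation by $\e^{\delta n/4+c_*k}$.

The operator $\e^{-k(A-V_n)}$ is symmetric and positivity preserving, so its norm on $L_2(\nu)$ obeys the same bound. Taking $k$-th roots and letting $k\to\infty$ gives $V_n\leq A+c_*$. Now let $n\to\infty$.
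\end{proof}

The next lemma takes the place of the finite-dimensional geometry. It joins an exponentially small set to a given set by an ellipse that spends a polynomially small time in the latter.

\begin{lemma}\label{lem:rotation}
Let $\mu$ be a centred Gaussian measure on $E$, $N\geq1$ and $\beta\in(0,1]$. Let $G,B,K$ be Borel sets with $\mu(G)\geq\e^{-N}$, $\mu(B)\geq\beta$ and $\mu(K)\geq1-\beta/4$. Then there are $x\in G$ and $x'\in K$ such that
\[
\bigl|\{\theta\in[0,\pi/2]\mid x\cos\theta+x'\sin\theta\in B\}\bigr|\geq\frac{\beta^2}{8\sqrt N}.
\]
\end{lemma}

\begin{proof}
Let $\xi,\xi'$ be independent with laws $\mu(\,\cdot\mid G)$ and $\mu$, and put $\xi_\theta:=\xi\cos\theta+\xi'\sin\theta$. The density of $\xi_\theta$ with respect to $\mu$ is the image of $\mathbf 1_G/\mu(G)$ under the Mehler operator with parameter $\cos\theta$. By Gross's logarithmic Sobolev inequality \cite{Gr}, this operator contracts entropy by the factor $\cos^2\theta$. Hence the law of $\xi_\theta$ has relative entropy at most $N\cos^2\theta$.

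For $\theta\in I:=[\frac\pi2-\frac{\beta}{2\sqrt N},\frac\pi2]$, Pinsker's inequality gives $\PP(\xi_\theta\in B)\geq\beta/2$, and so $\PP(\xi_\theta\in B,\ \xi'\in K)\geq\beta/4$. Integrate over $I$ and use Fubini's theorem.
\end{proof}

Finally we use the one-dimensional estimate behind the Logvinenko--Sereda theorem, rescaled to our disc.

\begin{lemma}[{\cite[Lemma 1]{Ko}}]\label{lem:kov}
There is an absolute constant $C$ with the following property. If $\phi$ is holomorphic on $\D$ with $|\phi(0)|\geq1$ and $|\phi|\leq M$, where $M\geq2$, and if $J\subseteq[0,\pi/2]$ has positive measure, then $\sup_J|\phi|\geq(|J|/C)^{C\log M}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:abstract}]
By (G) there is $c_1\in(0,1]$ such that $\mu(B)\geq c_1\nu(B)^2$ for all Borel sets $B$. Put $\beta:=c_1\varrho^2/4$. Let $\lambda\geq2$ and $g\in\ran P_\lambda$ with $\norm{g}_{L_2(\nu)}=1$. Set
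\[
t:=(C_0\lambda)^{-1/(1+\kappa)},\qquad N:=t^{-\kappa},
\]
so that $K_t=\{V<C_0\lambda\}$. By the finiteness of $V$ and Lemma \ref{lem:local}, we can choose $C_0\geq1$, independently of $\lambda$ and $g$, such that
\[
\mu(K_t)\geq1-\beta/4\qquad\text{and}\qquad\int_{K_t}g^2\dd\nu\geq\tfrac12 .
\]

The function $f:=\e^{tA}g\in\ran P_\lambda$ has a bounded version by Lemma \ref{lem:smoothing}, and $\norm{f}_{L_2(\nu)}\leq\e^{t\lambda}\leq\e^N$. We use the version $S_tf$ of $g$. The extensions in (H) are then bounded by $M:=\e^{(c_*+1)N}$, and in particular $|g|\leq M$ on $K_t$. Hence $G:=K_t\cap\{|g|\geq\frac12\}$ satisfies $\nu(G)\geq1/(4M^2)$, and so $\mu(G)\geq\e^{-CN}$.

Let $a:=2\varrho^{-1}\int_\Omega|g|\dd\nu$ and $B:=\{|g|\leq a\}$. Markov's inequality gives $\nu(B)\geq\varrho/2$, so $\mu(B)\geq\beta$. Lemma \ref{lem:rotation} provides $x\in G$, $x'\in K_t$ and $J\subseteq[0,\pi/2]$ with $|J|\geq cN^{-1/2}$ such that
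\[
\phi(\theta):=2g(x\cos\theta+x'\sin\theta)
\]
satisfies $|\phi|\leq2a$ on $J$. Moreover $|\phi(0)|\geq1$, and $\phi$ extends holomorphically to $\D$ with bound $2M$. Lemma \ref{lem:kov} yields $a\geq\exp(-CN\log(2N))$, which is \eqref{eq:UP}.

For \eqref{eq:OBS}, apply Theorem \ref{thm:LR} with $\gamma=\kappa'/(1+\kappa')$ on $[0,T/2]$, and Lemma \ref{lem:smoothing} on $[T/2,T]$.
\end{proof}

\section{The $P(\Phi)_2$ Semigroup}\label{sec:phi}

From now on $(S_t)_{t\geq0}$ is the transition semigroup of \eqref{eq:SQ}, $\nu$ is the $P(\Phi)_2$ measure, and
\[
\kappa:=\frac{p+1}{p-1},\qquad\text{so that}\qquad\frac{\kappa}{1+\kappa}=\frac{p+1}{2p}.
\]

\begin{theorem}\label{thm:main}
Let $q$ be a real polynomial of odd degree $p\geq3$ with positive leading coefficient.
\begin{enumerate}
\item For all $\varrho\in(0,1]$ and $\kappa'>\kappa$ there is $C=C(q,\varrho,\kappa')$ such that \eqref{eq:UP} and \eqref{eq:OBS} hold for every Borel set $\Omega\subseteq E$ with $\nu(\Omega)\geq\varrho$. In particular, \eqref{eq:obs-intro} holds for every $T>0$ and every non-empty open set $\Omega$.
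\item Let $\Omega_0:=\{x\in E\mid\langle x,1\rangle\leq0\}$. For $\Omega=\Omega_0$, the estimate \eqref{eq:OBS} fails for every $\kappa'<\kappa$, and the constant in \eqref{eq:UP} cannot be replaced by $\exp(C\lambda^\gamma)$ with $\gamma<\frac{p+1}{2p}$.
\end{enumerate}
\end{theorem}

We will verify Assumption \ref{ass} for
\[
V(x):=\inf\bigl\{|x_1|_{2p}^{2p}+\hn{x-x_1}{-\alpha}^{4p}\bigm| x_1\in C(\T^2)\bigr\}.
\]
This function is finite, and it is upper semi-continuous as an infimum of continuous functions. Property (G) was recalled in Section \ref{sec:prelim}. Unless indicated otherwise, the constants in this section depend only on $q$.

\subsection{Energy Estimates and Exponential Moments}
Put
\begin{gather*}
\eta:=\frac1{80p^2},\qquad\varepsilon:=\frac{\eta}{16(p+2)},\\
\calZ_s:=1+\sum_{k=1}^p\hn{Z_s^{:k:}}{-\varepsilon},\qquad\Xi:=\int_0^1\calZ_s^{4p}\dd s .
\end{gather*}
Since $4p\varepsilon<1$, we have $\EE\,\Xi<\infty$. We first split a Wick polynomial into a function and a small distribution. A splitting of this type is used in \cite{GH}.

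\begin{lemma}\label{lem:split}
Let $s\in(0,1]$, $y\in\calC^{3/2}$, $0\leq j<p$ and $N\geq\calZ_s+\norm{y}_{H^1}$. Then $\hn{q_s^{(j)}[y]}{-5/8}\leq CN^p$. Moreover, $q_s^{(j)}[y]=q^{(j)}(y)+\ell+\vartheta$, where
\[
|\ell|\leq C\calZ_sN^\eta(1+|y|)^{p-j-1}\ \text{pointwise},\qquad\hn{\vartheta}{-5/8}\leq C/N .
\]
\end{lemma}

\begin{proof}
As $H^1\subseteq L_r$ for all $r<\infty$, we have
\begin{equation}\label{eq:powers}
\norm{y^k}_{W^{1,3/2}}\leq C\norm{y}_{H^1}^k\qquad(0\leq k\leq p).
\end{equation}
The embeddings $W^{1,3/2}\subseteq B^{1/6}_{4,\infty}$ and $B^{-1/8}_{4,\infty}\subseteq B^{-5/8}_{\infty,\infty}$ and the product theorem give
\[
\hn{y^k\zeta}{-5/8}\leq C\norm{y}_{H^1}^k\hn{\zeta}{-1/8}.
\]
This proves the first claim. Let $\sigma:=N^{-32(p+2)}$. For $1\leq k\leq p$, \eqref{eq:heat} yields
\[
|\e^{-\sigma\Lambda}Z_s^{:k:}|_\infty\leq C\calZ_sN^\eta,\qquad\hn{(1-\e^{-\sigma\Lambda})Z_s^{:k:}}{-1/8}\leq C\sigma^{1/32}\calZ_s\leq CN^{-p-1}.
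\]
It remains to take $\ell:=\sum_{k\geq1}q^{(j+k)}(y)\,\e^{-\sigma\Lambda}Z_s^{:k:}/k!$ and to let $\vartheta$ be the rest.
\end{proof}

Next we adapt the energy estimate of \cite[Proposition 3.7]{TW} to the forced equation. It is essential that the forcing enters only quadratically.

\begin{lemma}\label{lem:energy}
Let $x\in E$, let $h\in C^\infty([0,1]\times\T^2)$ be deterministic, and let $Y^h$ solve \eqref{eq:Yh}. Let either $y_s:=0$ or $y_s:=\e^{-s\Lambda}x$. Set $U:=Y^h-y$ and
\[
\calE:=\tfrac12|U|_2^2+\tfrac1{p+1}|U|_{p+1}^{p+1},\qquad\calD:=\norm{U}_{H^1}^2+|U|_{2p}^{2p}.
\]
Then almost surely, for $s\in(0,1]$,
\[
\calE'(s)+c\calD(s)\leq C\bigl(|h_s|_2^2+\calZ_s^{4p}+|y_s|_{2p}^{2p}+\norm{y_s}_{H^1}^{1/2}\bigr).
\]
\end{lemma}

\begin{proof}
On $(0,1]$ the function $U$ is continuous in $C^1(\T^2)$ and continuously differentiable in $H^{-1}$. So the chain rule applies and gives
\[
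\calE'=\langle-\Lambda U-q_s[U+y]+h,\,U+U^p\rangle .
\]
Since $p$ is odd, $\langle\Lambda U,U+U^p\rangle\geq\norm{U}_{H^1}^2$. Put $B:=\calZ_s+\norm{U}_{H^1}+\norm{y}_{H^1}$ and decompose $q_s[U+y]$ by Lemma \ref{lem:split} with $N=B^p$. By \eqref{eq:powers} and the embedding $W^{1,3/2}\subseteq B^{5/8}_{1,1}$, we have $|\langle\vartheta,U+U^p\rangle|\leq C$. Young's inequality gives, pointwise and for every $a>0$,
\begin{align*}
q(U+y)(U+U^p)&\geq cU^{2p}-C(1+y^{2p}),\\
|\ell|\,|U+U^p|&\leq a(1+U^{2p}+y^{2p})+C_a(\calZ_sN^\eta)^{2p},\\
|h|\,|U+U^p|&\leq a(1+U^{2p})+C_ah^2 .
\end{align*}
Finally,
\[
(\calZ_sN^\eta)^{2p}\leq\calZ_s^{2p}B^{1/4}\leq\calZ_s^{4p}+B^{1/2}\leq2\calZ_s^{4p}+\norm{y}_{H^1}^{1/2}+\norm{U}_{H^1}^{1/2}.
\]
Choose $a$ small and use $C_a\norm{U}_{H^1}^{1/2}\leq\frac12\norm{U}_{H^1}^2+C$.
\end{proof}

Such estimates yield exponential moments by the following form of Maurey's inequality \cite{Mau}. Compare the variational method of \cite{BG}.

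\begin{lemma}\label{lem:maurey}
Let $F,G\geq0$ be measurable functions of $(W_s)_{s\leq1}$ with $\EE F<\infty$. Suppose that for every deterministic $h\in C^\infty([0,1]\times\T^2)$,
\[
G(W^h)\leq F(W)+\tfrac14\norm{h}^2\quad\text{almost surely},\qquad\text{where }\norm{h}^2:=\int_0^1|h_s|_2^2\dd s .
\]
Then $\EE\,\e^G\leq\e^{\EE F}$.
\end{lemma}

\begin{proof}
Expand the noise in a smooth orthonormal basis of $L_2([0,1]\times\T^2)$. Write its coordinates as $(\omega',\omega'')$ with $\omega'\in\R^n$. For $a\in(0,1)$ and $z\in\R^n$ let
\[
G_{n,a}(z):=\EE\,G\bigl(az+\sqrt{1-a^2}\,\omega',\,\omega''\bigr),
\]
and define $F_{n,a}$ likewise. The law of the argument is equivalent to that of the noise. Hence $G_{n,a}(z)\leq F_{n,a}(z')+\frac14|z-z'|^2$ for all $z,z'\in\R^n$.

Let $\gamma_n$ be the standard Gaussian measure on $\R^n$. The Pr\'ekopa--Leindler inequality gives $\int\e^{G_{n,a}}\dd\gamma_n\int\e^{-F_{n,a}}\dd\gamma_n\leq1$, and Jensen's inequality then gives $\int\e^{G_{n,a}}\dd\gamma_n\leq\e^{\EE F}$. Since $G\leq F$ is integrable, $G_{n,a}(\omega')\to G$ in $L_1$ as first $a\to1$ and then $n\to\infty$. Fatou's lemma completes the proof.
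\end{proof}

\begin{proposition}\label{prop:R}
Property (R) holds.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:energy} with $y=0$. Since $\calE^{1+1/\kappa}\leq C(1+\calD)$, we get
\[
\calE'+c\calD+c\calE^{1+1/\kappa}\leq\psi(s):=C(|h_s|_2^2+\calZ_s^{4p}).
\]
The function $\phi(s):=\calE(s)-\int_0^s\psi$ satisfies $\phi'\leq-c\phi_+^{1+1/\kappa}$ on $(0,1]$. Hence $\phi(s)\leq Cs^{-\kappa}$, regardless of $x$. Further, $V(Z_s+Y_s^h)\leq\calD(s)+C\calZ_s^{4p}$. Integrating the differential inequality over $[t/2,t]$ we find
\[
\int_{t/2}^tV(Z_s+Y^h_s)\dd s\leq C_1\bigl(t^{-\kappa}+\Xi+\norm{h}^2\bigr).
\]
By Remark \ref{rem:shift} and Lemma \ref{lem:maurey}, (R) holds with $\delta=1/(4C_1)$.
\end{proof}

\subsection{Holomorphic Extension}

\begin{proposition}\label{prop:H}
Property (H) holds.
\end{proposition}

\begin{proof}
Fix $t\in(0,1]$ and put $R:=t^{-1/(p-1)}\geq1$. Then $K_t=\{V<R^{2p}\}$ and $t^{-\kappa}=R^{p+1}=tR^{2p}$. Every $x\in K_t$ can be written as $x_1+x_2$ with $|x_1|_{2p}\leq R$ and $\hn{x_2}{-\alpha}\leq R^{1/2}$. Hence $\hn{x}{-1/3}\leq CR$ and $|\e^{-s\Lambda}x|_{2p}\leq R+Cs^{-\alpha/2}R^{1/2}$. It follows that
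\begin{equation}\label{eq:data}
\hn{\e^{-s\Lambda}x}{3/2}\leq CR/s\quad(0<s\leq t),\qquad\int_0^t|\e^{-s\Lambda}x|_{2p}^{2p}\dd s\leq CR^{p+1}.
\end{equation}
Fix $x,x',x_0\in K_t$ and write $X^{x_0}=Z+Y$. For $\theta\in\D$ set
\[
u_s(\theta):=\e^{-s\Lambda}(x\cos\theta+x'\sin\theta-x_0).
\]
This complex-valued function satisfies the bounds \eqref{eq:data} uniformly in $\theta$.

\emph{Step 1: Construction of the coupling.} For $1\leq j\leq p$ let $a_j(s):=q_s^{(j)}[Y_s]/j!$. Note that $a_p$ is a constant. With $c_0\in(0,1]$ to be chosen, define the adapted smoothing scale
\[
\sigma_s:=\Biggl(\frac{c_0(s/R)^p}{1+\sum_{j=1}^{p-1}\hn{a_j(s)}{-5/8}}\Biggr)^{16}.
\]
Put $b_j(s):=\e^{-\sigma_s\Lambda}a_j(s)$ for $j<p$, and $b_p:=a_p$. By \eqref{eq:heat},
\[
\hn{a_j(s)-b_j(s)}{-3/4}\leq Cc_0(s/R)^p .
\]
Let $\chi_s:=1-s/t$. In the closed unit ball of the complexification of $C([0,t];\calC^{7/8})$, consider the equation
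\begin{equation}\label{eq:fixed}
w_s=-\int_0^s\e^{-(s-r)\Lambda}\sum_{j=1}^{p-1}\bigl(a_j(r)-b_j(r)\bigr)\chi_r^{j-1}(u_r+w_r)^j\dd r .
\end{equation}
On this ball $\hn{u_r+w_r}{7/8}\leq CR/r$. So the sum is bounded by $Cc_0$ in $\calC^{-3/4}$, and it is Lipschitz in $w_r$ with constant $Cc_0$. The norm of $\e^{-(s-r)\Lambda}\colon\calC^{-3/4}\to\calC^{7/8}$ is at most $C(s-r)^{-13/16}$, which is integrable. Thus, for a small $c_0$ depending only on $q$, the right-hand side of \eqref{eq:fixed} is a contraction of the ball, uniformly in $\theta$ and in the noise. The Picard iterates starting from $0$ are adapted, holomorphic in $\theta$ and real for real $\theta$. The fixed point $w$ inherits these properties.

Define
\[
\rho:=\chi\,(u+w),\qquad v:=\frac{u+w}{t}-\sum_{j=1}^pb_j\rho^j .
\]
By \eqref{eq:fixed} and \eqref{eq:taylor} we have, in the mild sense,
\begin{equation}\label{eq:rho}
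(\partial_s+\Lambda)\rho=-\frac{u+w}{t}-\sum_{j=1}^p(a_j-b_j)\rho^j=-\bigl(q_s[Y+\rho]-q_s[Y]\bigr)-v .
\end{equation}
Moreover, $\rho_0=x\cos\theta+x'\sin\theta-x_0$ and $\rho_t=0$.

\emph{Step 2: Cost of the coupling.} We claim that for every $k>0$,
\begin{equation}\label{eq:cost}
\EE\exp\Bigl(k\sup_{\theta\in\D}\int_0^t|v_s(\theta)|_2^2\dd s\Bigr)\leq\exp(C_kR^{p+1}).
\end{equation}
Let $r_j:=2p/(p-j)$ and $\Gamma:=\sum_{j=1}^{p-1}\int_0^t|b_j(s)|_{r_j}^{r_j}\dd s$. For $j<p$ and every $a>0$, the inequalities of H\"older and Young give
\[
|b_j\rho^j|_2^2\leq a|b_j|_{r_j}^{r_j}+C_a|\rho|_{2p}^{2p},\qquad t^{-2}|u+w|_2^2\leq R^{2p}+|u+w|_{2p}^{2p}.
\]
By \eqref{eq:data} we deduce that $\int_0^t|v_s|_2^2\dd s\leq a\Gamma+C_aR^{p+1}$ for all $a>0$ and $\theta\in\D$. It therefore suffices to show that $\EE\,\e^{c\Gamma}\leq\e^{CR^{p+1}}$ for one $c>0$. By Lemma \ref{lem:maurey}, this follows once we prove
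\begin{equation}\label{eq:Gamma}
\Gamma(W^h)\leq C\bigl(R^{p+1}+\Xi+\norm{h}^2\bigr)
\end{equation}
almost surely for each smooth deterministic $h$.

The variable $\Gamma$ depends on the noise only through the $a_j$. By Remark \ref{rem:shift}, the shift replaces $a_j(s)$ by $q_s^{(j)}[Y_s^h]/j!$, where $Y^h$ starts at $x_0$. Denote the resulting scale and coefficients by $\sigma^h$ and $b_j^h$. Put
\[
B_s:=\calZ_s+\norm{Y_s^h}_{H^1}+R/s ,
\]
where $\calZ_s$ is still formed with the unshifted noise. The first claim of Lemma \ref{lem:split} gives $\sigma^h_s\geq cB_s^{-32p}$. Decompose $q_s^{(j)}[Y_s^h]$ as in that lemma, with $N=B_s^{10p}$. Then
\begin{gather*}
|\e^{-\sigma_s^h\Lambda}\vartheta|_\infty\leq C(\sigma_s^h)^{-5/16}N^{-1}\leq C,\\
|q^{(j)}(Y^h_s)+\ell|\leq C\bigl(1+|Y_s^h|+\calZ_sN^\eta\bigr)^{p-j}.
\end{gather*}
Since the heat semigroup is contractive on $L_{r_j}$ and $N^{2p\eta}=B_s^{1/4}$, we obtain
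\[
|b^h_j(s)|_{r_j}^{r_j}\leq C\bigl(|Y_s^h|_{2p}^{2p}+\calZ_s^{4p}+B_s^{1/2}\bigr).
\]
Now use Lemma \ref{lem:energy} with $y_s=\e^{-s\Lambda}x_0$. By \eqref{eq:data}, the last expression is at most
\[
C\bigl(\calD(s)+|y_s|_{2p}^{2p}+\calZ_s^{4p}+(R/s)^{1/2}\bigr).
\]
As $\calE(0+)=0$, that lemma and \eqref{eq:data} also give $\int_0^t\calD\dd s\leq C(R^{p+1}+\Xi+\norm{h}^2)$. This proves \eqref{eq:Gamma}, and hence \eqref{eq:cost}.

\emph{Step 3: Real parameters.} Set
\[
M(\theta):=\exp\Bigl(\int_0^t\langle v_s(\theta),\mathrm{d}W_s\rangle-\frac12\int_0^t\langle v_s(\theta),v_s(\theta)\rangle\dd s\Bigr).
\]
Let $\theta$ be real. By \eqref{eq:cost}, Novikov's condition holds, so $W^{-v}$ is a cylindrical Wiener process on $[0,t]$ under $M(\theta)\PP$.

We check the remaining hypothesis of Remark \ref{rem:shift}, allowing random constants. We have $|u_s+w_s|_\infty\lesssim s^{-\alpha/2}$, and \eqref{eq:rough} gives $\sigma_s\gtrsim s^{16(p+1)}$. By \eqref{eq:heat} and \eqref{eq:rough}, $|b_j(s)|_\infty\lesssim\sigma_s^{-\varepsilon'/2}s^{-2\alpha(p-j)}$ for every small $\varepsilon'>0$. As $2\alpha p=1/10$, it follows that $|v_s|_\infty\lesssim s^{-1/8}$.

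By \eqref{eq:rho}, $Y+\rho\in\calY$ solves \eqref{eq:Yh} with $h=-v$ and initial value $x\cos\theta+x'\sin\theta$. Therefore $X^{x_0}+\rho$ is the solution of \eqref{eq:SQ} with this initial value and noise $W^{-v}$. Since $\rho_t=0$,
\begin{equation}\label{eq:girsanov}
S_tf(x\cos\theta+x'\sin\theta)=\EE\bigl[M(\theta)f(X_t^{x_0})\bigr].
\end{equation}

\emph{Step 4: Complex parameters.} Let $\theta\in\D$, and let $\widetilde M$ be the stochastic exponential of $4\int\langle\operatorname{Re}v_s,\mathrm{d}W_s\rangle$ at time $t$. Then $\EE\widetilde M\leq1$ and
\[
|M(\theta)|^2=\widetilde M^{1/2}\exp\Bigl(\int_0^t\bigl(3|\operatorname{Re}v_s|_2^2+|\operatorname{Im}v_s|_2^2\bigr)\dd s\Bigr).
\]
The Cauchy--Schwarz inequality and \eqref{eq:cost} with $k=6$ give $\EE|M(\theta)|^2\leq\e^{CR^{p+1}}$.

The map $\theta\mapsto v(\theta)$ is bounded and holomorphic with values in the square integrable adapted processes. By It\^o's isometry its stochastic integral is holomorphic with values in $L_2(\PP)$. The Taylor series of this integral converges almost surely, locally uniformly on $\D$. Hence $M$ has a version with holomorphic paths. The second moment bound and the theorems of Fubini and Morera now show that the right-hand side of \eqref{eq:girsanov} is holomorphic on $\D$. Its modulus is at most
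\[
\e^{CR^{p+1}}\bigl(S_t(f^2)(x_0)\bigr)^{1/2}.
\]
Finally, $\int S_t(f^2)\dd\nu=\norm{f}_{L_2(\nu)}^2$, and $\nu(K_t)\geq\nu(K_1)>0$ because $K_1$ is an open neighbourhood of $0$. So we may choose $x_0\in K_t$ with $S_t(f^2)(x_0)\leq\norm{f}_{L_2(\nu)}^2/\nu(K_1)$.
\end{proof}

Propositions \ref{prop:R} and \ref{prop:H}, together with Theorem \ref{thm:abstract}, prove Theorem \ref{thm:main}\,(a). For $T>1$ we use $\norm{S_Tf}_\infty\leq\norm{S_1f}_\infty$.

\subsection{Optimality}
Write $m(x):=\langle x,1\rangle$, so that $\Omega_0=\{m\leq0\}$.

\begin{proposition}\label{prop:sharp}
There is $c>0$ such that, for all sufficiently small $T>0$, any constant $C_T$ with
\[
\norm{S_Tf}_{L_2(\nu)}\leq C_T\int_0^T\!\!\int_{\Omega_0}|S_tf|\dd\nu\dd t\qquad(f\in C_b(E))
\]
satisfies $C_T\geq\exp(cT^{-\kappa})$.
\end{proposition}

\begin{proof}
Under $\mu$ the variable $m$ is Gaussian, and the conditional expectation of $\langle\wick{Q(x)},1\rangle$ given $m$ is a polynomial of degree $p+1$ in $m$. Jensen's inequality gives $\nu(m>2R)\geq\exp(-CR^{p+1})$ for $R\geq1$.

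Choose an integer $n\leq CR^{p+1}$ with $2^{-n}<\nu(m>2R)$, and put $R_j:=R+jR/n$. For some $0\leq j<n$ we must have $\nu(m>R_{j+1})\geq\frac12\nu(m>R_j)$. The function $f:=\min\{1,\frac nR(m-R_j)_+\}$ vanishes on $\{m\leq R\}$ and satisfies
\[
\tfrac12\int|\nabla f|_2^2\dd\nu\leq(n/R)^2\norm{f}_{L_2(\nu)}^2\leq C_1R^{2p}\norm{f}_{L_2(\nu)}^2 .
\]
By Jensen's inequality for the spectral measure, $\norm{S_Tf}_{L_2(\nu)}\geq\e^{-C_1TR^{2p}}\norm{f}_{L_2(\nu)}$.

To bound the observation we use the Davies--Gaffney argument. The weight $\phi:=\frac RT\min\{R,(R-m)_+\}$ satisfies $|\nabla\phi|_2\leq R/T$. With $f_t:=S_tf$ we get
\[
\frac{\mathrm{d}}{\mathrm{d}t}\int\e^{2\phi}f_t^2\dd\nu=-\int\e^{2\phi}\bigl(|\nabla f_t|_2^2+2f_t\langle\nabla\phi,\nabla f_t\rangle\bigr)\dd\nu\leq\frac{R^2}{T^2}\int\e^{2\phi}f_t^2\dd\nu .
\]
Now $\phi=0$ where $f\neq0$, and $\phi=R^2/T$ on $\Omega_0$. Hence, for $t\leq T$,
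\[
\int_{\Omega_0}|f_t|\dd\nu\leq\e^{-R^2/(2T)}\norm{f}_{L_2(\nu)} .
\]
For $T\leq1$ this gives $C_T\geq\exp(R^2/(2T)-C_1TR^{2p})$. Choose $R$ with $4C_1T^2R^{2p-2}=1$. Then $R\geq1$ for small $T$, and the exponent equals $R^2/(4T)=cT^{-\kappa}$.
\end{proof}

The first assertion of Theorem \ref{thm:main}\,(b) follows at once. The second follows by Theorem \ref{thm:LR}, since $0<\gamma<\frac{p+1}{2p}$ implies $\frac{\gamma}{1-\gamma}<\kappa$. We do not know whether the logarithm in \eqref{eq:UP} is needed.

\begin{remark}
For $q=0$ we obtain an Ornstein--Uhlenbeck semigroup, and $m(X_t^x)$ is a scalar Ornstein--Uhlenbeck process. The functions $f_n:=\min\{1,(m-n)_+\}$ then satisfy $\norm{S_Tf_n}_\infty=1$, while $S_tf_n\to0$ uniformly on $[0,T]\times\Omega_0$. So \eqref{eq:obs-intro} fails for $\Omega_0$ in every time $T$.
\end{remark}

\section{Null-Controllability}\label{sec:control}

Let $b$ be a real bounded Borel function on $E$, for instance $b=\mathbf 1_\Omega$. We consider the controlled Kolmogorov equation $\dot y=-Ay+bu$, $y(0)=f$, whose mild solution is
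\[
y(t)=S_tf+\int_0^tS_{t-s}\bigl(bu(s)\bigr)\dd s .
\]
The integral is taken pointwise on $E$. For bi-continuous semigroups, the duality of \cite[Section 5]{KS} yields cost-uniform approximate null-controllability. Here the spectral inequality lets us run the construction of Lebeau and Robbiano \cite{LR} directly and reach zero exactly.

\begin{theorem}\label{thm:control}
In the setting of Theorem \ref{thm:main}, let $T>0$ and $\nu(b\neq0)>0$. Then there is $C$ with the following property. For every bounded Borel function $f$ there is a map $u$ from $[0,T]$ to the bounded Borel functions, continuous for $\norm{\cdot}_\infty$, such that
\[
\sup_{t\in[0,T]}\norm{u(t)}_\infty\leq C\norm{f}_{L_2(\nu)}\qquad\text{and}\qquad y(T)=0\ \text{at every point of }E .
\]
If $b$ is continuous, then $u\in C([0,T];C_b(E))$.
\end{theorem}

\begin{proof}
Fix $\gamma\in(\frac{p+1}{2p},1)$, and choose $r>0$ with $\nu(|b|\geq r)>0$. Let $\lambda\geq2$. By \eqref{eq:UP} for $\Omega=\{|b|\geq r\}$, the operator $G_\lambda:=P_\lambda b^2P_\lambda$ is invertible on $\ran P_\lambda$, with $\norm{G_\lambda^{-1}}\leq\e^{C\lambda^\gamma}$. By Lemma \ref{lem:smoothing} with $t=\lambda^{-1/(1+\kappa)}$, every $g\in\ran P_\lambda$ has a continuous version with $\norm{g}_\infty\leq\e^{C\lambda^\gamma}\norm{g}_{L_2(\nu)}$. We always use this version.

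For $k\geq1$ let $\lambda_k:=2^k$ and $\tau_k:=3T/(\pi k)^2$. Put $T_1:=0$ and $T_{k+1}:=T_k+2\tau_k$, so that $T_k\to T$. Let $\psi_k$ be the tent function supported on $[0,\tau_k]$ with integral $1$. Define recursively
\[
u(T_k+s):=-\psi_k(s)\,b\,G_{\lambda_k}^{-1}S_sP_{\lambda_k}y(T_k)\qquad(0\leq s\leq2\tau_k).
\]
Then $P_{\lambda_k}y(T_k+\tau_k)=0$, and the evolution is free on the second half of the interval. Therefore
\begin{gather*}
\norm{y(T_{k+1})}_{L_2(\nu)}\leq\e^{C\lambda_k^\gamma-\lambda_k\tau_k}\norm{y(T_k)}_{L_2(\nu)},\\
\sup_{T_k\leq t\leq T_{k+1}}\norm{u(t)}_\infty\leq\tau_k^{-1}\e^{C\lambda_k^\gamma}\norm{y(T_k)}_{L_2(\nu)}.
\end{gather*}
Since $\gamma<1$, the first inequality gives $\norm{y(T_k)}_{L_2(\nu)}\leq C\exp(-c2^k/k^2)\norm{f}_{L_2(\nu)}$. The second then shows that $u$ obeys the stated bound and extends continuously by $u(T):=0$.

It follows that $y(T)=0$ almost everywhere. By Lemma \ref{lem:smoothing} and dominated convergence, $y(T)$ is continuous. As $\nu$ has full support, $y(T)$ vanishes everywhere.
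\end{proof}

The dual operators $S_t'$ act on finite signed measures and solve the Fokker--Planck equation of \eqref{eq:SQ}.

\begin{corollary}
Let $T>0$ and let $\Omega$ be a Borel set with $\nu(\Omega)>0$. There is $C$ such that for every Borel probability measure $\nu_0$ on $E$ there is a real Borel function $u$ on $[0,T]\times E$ with $|u|\leq C$ and
\[
S_T'\nu_0+\int_0^TS_{T-t}'\bigl(\mathbf 1_\Omega u(t)\,\nu\bigr)\dd t=\nu .
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem:smoothing}, $S_{T/2}'\nu_0=f\nu$ with $f$ bounded independently of $\nu_0$. By symmetry, $S_t'(g\nu)=(S_tg)\nu$ for bounded $g$, and $S_t1=1$. Take $u=0$ on $[0,T/2]$. On $[T/2,T]$ use the control given by Theorem \ref{thm:control} for $b=\mathbf 1_\Omega$ and the initial value $f-1$.
\end{proof}

\end{document}
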